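# When Is Artificial-Noise-Aided Beamforming Optimal? Exact Secrecy Capacity at High Power and a Rank-One Dichotomy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A standard defense against several eavesdroppers is to optimize a transmit beam jointly with Gaussian artificial noise (AN). This paper asks whether any other code can do better. The transmitter has $N_t\ge2$ antennas and knows all channels. The intended receiver and the $M$ non-colluding eavesdroppers have one antenna each. We prove that, for almost every channel and all powers above a channel-dependent threshold, the optimized design attains the secrecy capacity exactly if and only if its AN covariance has rank at most one. Consequently, when $N_t=2$ or $M\le3$, the capacity is determined exactly for almost every channel at all sufficiently high powers. When $N_t\ge3$ and $M\ge4$, there is a set of channels of positive measure on which the design is strictly suboptimal at all sufficiently high powers. The converse covers non-degraded channels for which the pairwise upper bound is not tight.**

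***Index Terms*—Artificial noise, compound wiretap channel, hypercontractivity, secrecy capacity, transmit beamforming.**

## I. INTRODUCTION

A multi-antenna transmitter can steer a message toward its intended receiver while jamming other directions with artificial noise (AN) [2]. Liao, Chang, Ma, and Chi [1] proposed to optimize the beam and the AN covariance together, under signal-to-interference-and-noise ratio (SINR) constraints on several eavesdroppers. They proved that a semidefinite program (SDP) solves this problem when the intended receiver's channel is known. Li and Ma [3] later showed how to maximize the resulting secrecy rate by a line search over SDPs. Both works optimize within one signal structure. They leave open whether that structure is itself optimal.

For one eavesdropper, beamforming without AN attains the secrecy capacity [4]. Several non-colluding eavesdroppers form a compound wiretap channel [5], whose capacity is unknown in general. Exact results cover degraded channels [5], certain parallel channels [6], and uncertainty sets with a saddle point [7]. In those cases the *pairwise* upper bound, which examines one eavesdropper at a time, is tight. Khisti [8] improved on that bound when there are several intended receivers, at the level of degrees of freedom. AN is known to outperform plain Gaussian signaling when the eavesdropper has several possible channels (see [9] for a recent example), but none of these results supplies a matching converse for the channel of [1].

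This paper decides the question at high power for almost every such channel. *A design with at most one AN beam attains the capacity, and a design with two or more does not.* The equality is exact at each power above a threshold. The threshold is not made explicit, and in the second case we do not determine the capacity itself.

The converse inserts a family of fictitious receivers between the intended receiver and each eavesdropper. It builds on the genie bound of [4] and on the auxiliary-receiver idea of Gohari and Nair [10]. The new step is a stability estimate. With one AN beam, the terms that the genie bounds of two eavesdroppers discard control how far the AN is from Gaussian. For two or more beams we use Hermite perturbations, which Abbe and Zheng [11] introduced for Gaussian networks. The treatment of generic channels is a dimension count in the spirit of [12].

Section II formulates the problem and states the main theorem. Sections III and IV treat the two sides of the dichotomy. Section V gives consequences, Section VI an example, and Section VII the conclusion. Longer proofs are in the Appendix.

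Logarithms are natural. We write $\mathsf h(\cdot)$ for differential entropy, $\mathrm{KL}$ for relative entropy, and $\mathbf A\succeq\mathbf 0$ for a positive semidefinite matrix. All Gaussian variables are circularly symmetric.

## II. PROBLEM FORMULATION

### A. Signal Model

Alice sends $\mathbf x\in\mathbb C^{N_t}$. Bob ($j=0$) and the Eves ($j=1,\dots,M$) receive
$$y_j=\mathbf g_j^H\mathbf x+n_j,\qquad n_j\sim\mathcal{CN}(0,\nu),\qquad \mathbf g_0=\mathbf h. \tag{1}$$
The channels are fixed and known to all parties. We impose unit average input power and put $\nu=1/P$, which is equivalent to power $P$ with unit noise. Throughout, $\mathbf h$ and $\mathbf g_m$ are assumed linearly independent for each $m\ge1$.

### B. The Secrecy Measure

A code of length $n$ maps a uniform message $V$ of rate $R$, possibly at random, to $\mathbf X\in\mathbb C^{N_t\times n}$ with $\mathbb E\|\mathbf X\|^2\le n$. The secrecy capacity $C(P)$ is the supremum of the rates at which Bob's error probability and $\max_m I(V;y_m^n)/n$ can both tend to zero. It is known [5], [8, Prop. 4] that
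$$C(P)\ge I(U;y_0)-\max_m I(U;y_m) \tag{2}$$
for every pair $(U,\mathbf x)$ meeting the power constraint. The bound also applies to blocks of symbols, so it allows time sharing.

### C. The Design and the Main Result

The design of [1] sends $\mathbf w s$ plus independent AN, where $s\sim\mathcal{CN}(0,1)$ and the AN is $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$. Put
$$\mathbf Q=\mathbf w\mathbf w^H+\boldsymbol\Sigma,\quad \alpha_j=\mathbf g_j^H\mathbf w,\quad t_j=\mathbf g_j^H\boldsymbol\Sigma\mathbf g_j+\nu,\quad v_j=t_j+|\alpha_j|^2 .$$
Then $\mathrm{SINR}_j=|\alpha_j|^2/t_j$. With $\gamma_b=\mathrm{SINR}_0$ and $\gamma_e=\max_{m\ge1}\mathrm{SINR}_m$, (2) gives
$$C(P)\ge R_{\rm AN}(P):=\max_{\mathbf w,\ \boldsymbol\Sigma\succeq\mathbf 0,\ \mathrm{Tr}\,\mathbf Q\le1}\ \log\frac{1+\gamma_b}{1+\gamma_e}. \tag{3}$$
A maximizer in (3) is called an *optimal design*.

**Theorem 1:** *Let $N_t\ge2$ and $M\ge1$. For Lebesgue-almost every $(\mathbf h,\mathbf g_1,\dots,\mathbf g_M)$ there is a finite $P_0$ such that, for every $P\ge P_0$ and every optimal design,*
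$$C(P)=R_{\rm AN}(P)\ \text{ if }\ \mathrm{rank}\,\boldsymbol\Sigma\le1,\qquad C(P)>R_{\rm AN}(P)\ \text{ if }\ \mathrm{rank}\,\boldsymbol\Sigma\ge2 .$$

## III. OPTIMALITY OF A SINGLE AN BEAM

### A. Structure of the Optimal Design

The optimality conditions of (3) split *any* input vector into a signal coordinate and an AN part.

**Lemma 1:** *Consider an optimal design with $R_{\rm AN}>0$. There exist*

- *weights $\lambda_m\ge0$ of sum one, vanishing unless $\mathrm{SINR}_m=\gamma_e$;*
- *a number $\mu\in[0,1]$ with $\mu\,\mathrm{Tr}\,\mathbf Q=\mu$;*
- *a linear functional $s(\mathbf x)$ with $s(\mathbf w)=1$ and $s=0$ on $\mathrm{Range}\,\boldsymbol\Sigma$;*

*with the following properties. Put*
$$\boldsymbol\xi=\mathbf x-s(\mathbf x)\mathbf w,\qquad \beta_j=\alpha_j/t_j,\qquad \mathbf b_m=\beta_m\mathbf g_m\ (m\ge1),\qquad \mathbf b_0=\sum_m\lambda_m\mathbf b_m .$$
*Then $\bar\beta_0\mathbf h^H\boldsymbol\xi=\mathbf b_0^H\boldsymbol\xi$ for all $\mathbf x$, and the matrix $\mathbf S$ defined by*
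$$\mathbf x^H\mathbf S\mathbf x=\mu\|\mathbf x\|^2+\frac{|s-\mathbf b_0^H\boldsymbol\xi|^2}{1+\gamma_b}-\sum_m\lambda_m\frac{|s-\mathbf b_m^H\boldsymbol\xi|^2}{1+\gamma_e} \tag{4}$$
*satisfies $\mathbf S\succeq\mathbf 0$ and $\mathbf S\mathbf Q=\mathbf 0$. If $\gamma_e=0$, then $\boldsymbol\Sigma=\mathbf 0$ and $C=R_{\rm AN}$.*

The proof is in Appendix A. To study high powers, define
$$f(\mathbf Q)=\min_{m\ge1}\min_{c\in\mathbb C}(\mathbf h-c\mathbf g_m)^H\mathbf Q(\mathbf h-c\mathbf g_m),\qquad f^\star=\max_{\mathbf Q\succeq\mathbf 0,\ \mathrm{Tr}\,\mathbf Q\le1}f(\mathbf Q)>0 .$$
Every optimal design satisfies, for all $m$ and $c$,
$$Pf^\star\le e^{R_{\rm AN}}\le1+|c|^2+P(\mathbf h-c\mathbf g_m)^H\mathbf Q(\mathbf h-c\mathbf g_m). \tag{5}$$
For the lower bound, take a maximizer $\mathbf Q^\star$ of $f$ and use the design $\mathbf w=\mathbf Q^\star\mathbf h/(\mathbf h^H\mathbf Q^\star\mathbf h)^{1/2}$, $\boldsymbol\Sigma=\mathbf Q^\star-\mathbf w\mathbf w^H$. Then $\gamma_b=P|\alpha_0|^2$. Moreover, $|\alpha_0|^2/(1+\mathrm{SINR}_m)$ is Eve $m$'s mean square error in estimating $\mathbf h^H\mathbf x$, which is at least $f^\star$. The upper bound follows from $R_{\rm AN}\le I(\mathbf x;y_0|y_m)$.

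Call a channel *regular* if every sequence of optimal designs with $P\to\infty$, together with the objects of Lemma 1, has a subsequence along which $r=\mathrm{rank}\,\boldsymbol\Sigma$ is constant and the following hold.

- **R1)** $\gamma_b\to\infty$, while $\gamma_e$, the functional $s$, and the vectors $\mathbf b_m$ with $\lambda_m>0$ stay bounded.
- **R2)** $\ker\mathbf S=\mathrm{Range}\,\mathbf Q$, and the nonzero eigenvalues of $\mathbf S$ stay away from zero.
- **R3)** If $r=1$, let the unit vector $\mathbf u$ span $\mathrm{Range}\,\boldsymbol\Sigma$ and put $c_m=\mathbf b_m^H\mathbf u$. For two Eves, labeled 1 and 2, the numbers $\lambda_1,\lambda_2,|c_1|,|c_2|,|c_1-c_2|$ stay away from zero.
- **R4)** If $r\ge2$, then $M\ge2$ and the vectors $\boldsymbol\Sigma\mathbf g_m$, $m\ge1$, are pairwise linearly independent.

**Lemma 2:** *Almost every channel is regular. When $N_t=2$, every channel with two linearly independent Eve vectors is regular.*

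The proof is in Appendix B.

### B. The Converse

**Proposition 1:** *For a regular channel there is a finite $P_0$ with the following property. If $P\ge P_0$ and an optimal design has $\mathrm{rank}\,\boldsymbol\Sigma\le1$, then for all $n$ and all $(V,\mathbf X)$ with $\mathbb E\|\mathbf X\|^2\le n$,*
$$I(V;y_0^n)-\sum_m\lambda_mI(V;y_m^n)\le nR_{\rm AN}(P). \tag{6}$$
*By Fano's inequality, $C(P)=R_{\rm AN}(P)$.*

The proof is in Appendix C. It compares Bob with fictitious receivers that are eight times noisier. The comparison costs $O(1/\gamma_b)$ times a measure $\delta$ of non-Gaussianity of the AN part. Passing from the fictitious receivers to the Eves, together with the power penalty $\mathbf S$, then recovers a fixed multiple of $\delta$. At high power the recovery exceeds the cost, so no error term remains.

## IV. SUBOPTIMALITY OF SEVERAL AN BEAMS

With several AN beams, different Eves typically see different projections of the AN. Their statistics can then be altered separately.

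**Proposition 2:** *Let $M\ge2$, and let $P$ be any power with $R_{\rm AN}(P)>0$. If some optimal design has pairwise linearly independent $\boldsymbol\Sigma\mathbf g_1,\dots,\boldsymbol\Sigma\mathbf g_M$, then $C(P)>R_{\rm AN}(P)$.*

The proof is in Appendix D.

*Proof of Theorem 1:* By Lemma 2 we may take the channel regular. Proposition 1 gives the first assertion. If the second failed along powers tending to infinity, R4) and Proposition 2 would give a contradiction. ∎

## V. CONSEQUENCES

### A. The Dimensions in Which the Design Is Optimal

**Proposition 3:**

1. *If $N_t=2$, then $C(P)=R_{\rm AN}(P)$ for all large $P$, for every channel with no Eve parallel to Bob.*
2. *If $M\le3$, the same equality holds for almost every channel, for any $N_t\ge2$.*
3. *If $N_t\ge3$ and $M\ge4$, then for almost every channel in some nonempty open set, $C(P)>R_{\rm AN}(P)$ for all large $P$.*

The proof is in Appendix E.

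### B. Power Minimization

Take a channel covered by part 1 or 2, with threshold $P_0$, and a target rate $R>C(P_0)$. Since $C$ is nondecreasing, $C(P)\ge R$ holds exactly when $R_{\rm AN}(P)\ge R$. Hence the least power with which *any* code achieves secrecy rate $R$ is the value of the power minimization SDP of [1, (15)], optimized over the targets with $1+\gamma_b=e^R(1+\gamma_e)$.

## VI. AN EXAMPLE

Let $\mathbf h=(1,0)^T$ and $\mathbf g_{1,2}=(1,\pm1)^T$, with power $P$ and unit noise. For fixed SINR targets the constraints are linear in the signal and AN covariances. Averaging over the symmetry $x_2\mapsto-x_2$ makes both covariances diagonal, and signal power on the second antenna can be dropped. With signal power $p$ and AN covariance $\mathrm{diag}(a,q)$, the ratio in (3) is
$$1+\frac{pq}{(1+a)(1+p+a+q)} .$$
It is largest at $a=0$ and $p=q=P/2$. Proposition 3 therefore gives
$$C(P)=\log\Big(1+\frac{P^2}{4(P+1)}\Big)\quad\text{for all sufficiently large }P .$$

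The pairwise bound $\max_{p(\mathbf x)}\min_mI(\mathbf x;y_0|y_m)$ is strictly larger, whatever noise correlations are used. Indeed, the covariance $(P/2)\mathbf I$ contains, for each Eve, a beam that she does not receive and that gives Bob the rate $\log(1+P/4)$.

A restriction on the power is necessary. The displayed formula is strictly convex near $P=0$, whereas $C$ is concave by time sharing.

## VII. CONCLUSION

For almost every channel, at high power, the rank of the optimized AN covariance decides whether the design of [1] is optimal among all codes. This gives the exact capacity in that regime for two transmit antennas or at most three eavesdroppers. The size of the threshold, and the capacity when several AN beams are needed, remain open.

## APPENDIX

### A. Proof of Lemma 1

Problem (3) maximizes $\min_m[\log(v_0/t_0)-\log(v_m/t_m)]$ over a convex set with nonempty interior. So it has Karush–Kuhn–Tucker multipliers $\lambda_m$ as stated, and $\mu\ge0$ with $\mu\,\mathrm{Tr}\,\mathbf Q=\mu$. Put $\lambda_0=-1$ and
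$$\mathbf A=-\sum_{j\ge0}\lambda_j\mathbf g_j\mathbf g_j^H/v_j,\qquad \mathbf B=\sum_{j\ge0}\lambda_j\mathbf g_j\mathbf g_j^H/t_j .$$
Stationarity reads
$$\mathbf A\mathbf w=\mu\mathbf w,\qquad\boldsymbol\Psi:=\mu\mathbf I-\mathbf A-\mathbf B\succeq\mathbf 0,\qquad\boldsymbol\Psi\boldsymbol\Sigma=\mathbf 0 .$$
Hence $\mathbf w^H\boldsymbol\Psi\mathbf w=\gamma_b-\gamma_e>0$. Define $s(\mathbf x)=\mathbf w^H\boldsymbol\Psi\mathbf x/(\gamma_b-\gamma_e)$. Then $\mathbf w^H\mathbf B\boldsymbol\xi=-\mathbf w^H\boldsymbol\Psi\boldsymbol\xi=0$, which is the claimed identity for $\mathbf b_0$.

Expanding $\mathbf g_j^H\mathbf x=\alpha_js+\mathbf g_j^H\boldsymbol\xi$ gives
$$q_j(\mathbf x):=\frac{|\mathbf g_j^H\mathbf x|^2}{v_j}-\frac{|\mathbf g_j^H\boldsymbol\xi|^2}{t_j}=|s|^2-\frac{|s-\mathbf b_j^H\boldsymbol\xi|^2}{1+\mathrm{SINR}_j}.$$
Therefore
$$\mathbf x^H\mathbf S\mathbf x=\mu\|\mathbf x\|^2-q_0(\mathbf x)+\sum_m\lambda_mq_m(\mathbf x)=\mathbf x^H(\mu\mathbf I-\mathbf A)\mathbf x-\boldsymbol\xi^H\mathbf B\boldsymbol\xi=\boldsymbol\xi^H\boldsymbol\Psi\boldsymbol\xi. \tag{7}$$
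So $\mathbf S\succeq\mathbf 0$ and $\mathbf S\mathbf Q=\mathbf 0$. Substituting (4) into $\mathrm{Tr}(\mathbf S\mathbf Q)=0$ and using $\mathbf b_m^H\boldsymbol\Sigma\mathbf b_m\le\gamma_e$ gives $\mu\le1$.

If $\gamma_e=0$, then $\mathbf A\mathbf w=\mu\mathbf w$ makes $\mathbf h$ parallel to $\mathbf w$, hence orthogonal to every $\mathbf g_m$. The optimal design then puts all power along $\mathbf h$ and attains Bob's capacity without secrecy. ∎

### B. Proof of Lemma 2

*Step 1: bounds.* By (5) and $\gamma_b\le P|\alpha_0|^2\le P\|\mathbf h\|^2$, we have $\gamma_b=\Theta(P)$ and $\gamma_e=O(1)$, and $|\alpha_0|$ stays away from zero. So does $\mu$, since $\mathbf S\mathbf w=\mathbf 0$ gives
$$\mu\|\mathbf w\|^2=(1+\gamma_e)^{-1}-(1+\gamma_b)^{-1}.$$
For $\lambda_m>0$ define $\mathbf e_m$ by
$$\mathbf e_m^H\mathbf x=s-\mathbf b_m^H\boldsymbol\xi=(1+\gamma_e)s-\bar\beta_m\mathbf g_m^H\mathbf x .$$
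Jensen's inequality, (4), and $\mathbf S\succeq\mathbf 0$ show that $\sum\lambda_m\mathbf e_m\mathbf e_m^H$ is bounded. By Lemma 1,
$$\mathbf h^H\mathbf x/\alpha_0=s+\Big(s-\sum\lambda_m\mathbf e_m^H\mathbf x\Big)\Big/\gamma_b .$$
Thus $s(\mathbf x)=\mathbf h^H\mathbf x/\alpha_0+O(\|\mathbf x\|/P)$, and $\sqrt{\lambda_m}\beta_m$ is bounded.

Let $q=\nu+\mathrm{Tr}\,\boldsymbol\Sigma$ and $(\tilde{\boldsymbol\Sigma},\tilde\nu,\tilde t_m,\tilde\gamma)=(\boldsymbol\Sigma,\nu,t_m,\gamma_e)/q$. Then $\tilde\gamma=\sum\lambda_m|\beta_m|^2\tilde t_m$ is bounded. Put $\tilde{\mathbf S}=\mathbf S/\mu$ and $\mathbf p_m=[\lambda_m/(\mu(1+\gamma_e))]^{1/2}\mathbf e_m$, with $\mathbf p_m=\mathbf 0$ if $\lambda_m=0$.

*Step 2: the limiting system.* Pass to a subsequence on which these bounded quantities converge. Rescale the limits of $\mathbf w,q,\beta_m,\tilde\gamma$ so that $\mathbf h^H\mathbf w=1$, and adjust the phases of the $\mathbf p_m$. With $\boldsymbol\Phi=\mathbf I$, the limit solves
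$$\begin{gathered}\mathbf h^H\mathbf w=1,\quad\tilde{\boldsymbol\Sigma}\succeq\mathbf 0,\quad\tilde{\boldsymbol\Sigma}\mathbf h=\mathbf 0,\quad q,\tilde\nu,\tilde\gamma\ge0,\quad q\tilde\nu=0,\quad\tilde\nu+\mathrm{Tr}\,\tilde{\boldsymbol\Sigma}=1,\\ \tilde{\mathbf S}\succeq\mathbf 0,\quad\tilde{\mathbf S}\mathbf w=\mathbf 0,\quad\tilde{\mathbf S}\tilde{\boldsymbol\Sigma}=\mathbf 0,\quad\boldsymbol\Phi=\tilde{\mathbf S}+\sum_m\mathbf p_m\mathbf p_m^H.\end{gathered} \tag{8}$$
In addition, with $\tilde t_m=\tilde\nu+\mathbf g_m^H\tilde{\boldsymbol\Sigma}\mathbf g_m$, each $m$ satisfies one of the following.

- (a) $\mathbf p_m=\mathbf 0$.
- (b) $\tilde t_m>0$, $\mathbf g_m^H\mathbf w=q\beta_m\tilde t_m$, $|\beta_m|^2\tilde t_m=\tilde\gamma$, and $\mathbf p_m$ is a positive multiple of $(1+q\tilde\gamma)\mathbf h-\beta_m\mathbf g_m$.
- (c) $\tilde t_m=0$, $\mathbf g_m^H\mathbf w=0$, and $\mathbf p_m\in\mathrm{span}(\mathbf h,\mathbf g_m)$.

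Call a solution *degenerate* if one of the following holds.

- D1) $\mathrm{rank}\,\tilde{\boldsymbol\Sigma}+\mathrm{rank}\,\tilde{\mathbf S}<N_t-1$.
- D2) $\tilde{\boldsymbol\Sigma}\ne\mathbf 0$ and $\tilde{\boldsymbol\Sigma}\mathbf g_m=\mathbf 0$ for some Eve.
- D3) $\mathrm{rank}\,\tilde{\boldsymbol\Sigma}\ge2$ and $\tilde{\boldsymbol\Sigma}\mathbf g_m,\tilde{\boldsymbol\Sigma}\mathbf g_{m'}$ are dependent for two distinct Eves.

*Step 3: dimension count.* Write $N=N_t$, let the channel and $\boldsymbol\Phi$ vary, and count real dimensions of semialgebraic sets.

The pair $(\mathbf h,\mathbf w)$ contributes $4N-2$, and $\tilde\gamma$ contributes one. For ranks $k$ and $k'$, the variables $(\tilde{\boldsymbol\Sigma},\tilde{\mathbf S},q,\tilde\nu)$ contribute at most $(N-1)^2-(N-1-k-k')^2$. The total is at most $N^2+2N$, and it is smaller under D1).

Given these variables, each pair $(\mathbf g_m,\mathbf p_m\mathbf p_m^H)$ contributes at most $2N$:

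- In case (a) this is clear.
- In case (b) with $q=0$, the vector $\mathbf g_m\perp\mathbf w$, the phase of $\beta_m$, and the multiple contribute $(2N-2)+1+1$.
- In case (b) with $q>0$, $\beta_m$ is determined and $|\mathbf g_m^H\mathbf w|^2=q^2\tilde\gamma\,\mathbf g_m^H\tilde{\boldsymbol\Sigma}\mathbf g_m$. This equation fails at $\mathbf g_m=\mathbf h$, so the count is at most $(2N-1)+1$.
- In case (c), $\mathbf g_m$ is orthogonal to $\mathbf w$ and to $\mathrm{Range}\,\tilde{\boldsymbol\Sigma}\ne\{\mathbf 0\}$. The count is at most $(2N-4)+3$.

Under D2) or D3), some $\mathbf g_m$ is confined to a proper complex subspace that contains $\mathbf h$ and is determined by the other variables. Its count then drops below $2N$ in every case. For $q=0$ this uses $\mathbf h\not\perp\mathbf w$.

Hence the tuples $(\mathbf h,\mathbf g_1,\dots,\mathbf g_M,\boldsymbol\Phi)$ admitting a degenerate solution have dimension below $N^2+2N(M+1)$, and they form a null set.

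This set is invariant under $(\mathbf h,\mathbf g_m,\boldsymbol\Phi)\mapsto(\mathbf G\mathbf h,\mathbf G\mathbf g_m,\mathbf G\boldsymbol\Phi\mathbf G^H)$ for invertible $\mathbf G$. Indeed, one transforms the solution accordingly and restores the trace condition by scaling $\tilde{\boldsymbol\Sigma},\tilde\nu,\tilde\gamma$ by a common factor and $q$ by its inverse. So the sections at different $\boldsymbol\Phi\succ\mathbf 0$ are linear images of one another. By Fubini's theorem, the section at $\boldsymbol\Phi=\mathbf I$ is null.

*Step 4: a nondegenerate limit gives R1)–R4).* Since D2) fails, every $\tilde t_m$ has a positive limit. So $\beta_m$ is bounded, which completes R1).

At each $P$ we have $\mathrm{rank}\,\boldsymbol\Sigma+\mathrm{rank}\,\mathbf S\le N-1$. Since D1) fails and rank is lower semicontinuous, both ranks eventually equal those of the limit. This gives R2).

By (8), $\sum\mathbf p_m\mathbf p_m^H$ is positive definite on the $(r+1)$-dimensional kernel of $\tilde{\mathbf S}$. Thus $M\ge r+1$, and the failure of D3) gives R4).

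Let $r=1$, and pass to a further subsequence on which $\mathbf u$, $\lambda_m$ and $c_m$ converge. Before rescaling, $(\mathbf e_m^H\mathbf w,\mathbf e_m^H\mathbf u)=(1,-c_m)$. Positive definiteness therefore yields two Eves with positive limiting weights and different limits of $c_m=\bar\beta_m\mathbf g_m^H\mathbf u$. This forces $\tilde\gamma>0$. Since D2) fails, both limits are nonzero, which is R3).

Finally, let $N=2$ with two independent Eve vectors. If $q\to0$, then $|\alpha_m|^2\le\gamma_et_m\to0$ for every Eve. This gives $\mathbf w\to\mathbf 0$, contrary to Step 1. So $\tilde\nu=0$, and $\tilde{\boldsymbol\Sigma}$ has rank one with kernel $\mathrm{span}(\mathbf h)$. Such a limit is nondegenerate. ∎

### C. Proof of Proposition 1

If the proposition failed, (6) would fail along a sequence of powers satisfying R1)–R3) with $r\le1$. We prove (6) for all large $P$ in such a sequence. The constants $K$, and those in $O(\cdot)$, do not depend on $P$, $n$ or $(V,\mathbf X)$. When $\gamma_e=0$, $R_{\rm AN}$ is Bob's capacity without secrecy and (6) is immediate. So assume $\gamma_e>0$, and discard the Eves with $\lambda_m=0$.

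*Conventions.* Signals are blocks of length $n$, linear maps act symbol by symbol, and variances are per symbol. Decompose $\mathbf X=\mathbf ws+\boldsymbol\xi$ as in Lemma 1. Let $\boldsymbol\Pi$ project onto $(\mathrm{Range}\,\boldsymbol\Sigma)^\perp$. The bounded map $\mathbf x\mapsto\boldsymbol\Pi\boldsymbol\xi$ vanishes on $\ker\mathbf S$, so R2) gives
$$\eta:=\mathbb E\|\boldsymbol\Pi\boldsymbol\xi\|^2\le K\,\mathbb E\,\mathrm{Tr}(\mathbf X^H\mathbf S\mathbf X). \tag{9}$$

An *observation* is a linear function of $\mathbf X$ plus nonsingular Gaussian noise that is i.i.d. in time and independent of $(V,\mathbf X)$. An observation is *simulated* from another if it is a linear function of it plus fresh Gaussian noise. We use three standard observations, each with fresh noise:
$$s[a]=s+\mathcal{CN}(0,1/a),\qquad O_\theta=\sqrt\theta\,\boldsymbol\xi+\mathcal{CN}(\mathbf 0,\mathbf I),\qquad O^\perp=\boldsymbol\Pi\boldsymbol\xi+\mathcal{CN}(\mathbf 0,\mathbf I).$$

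The *reference model* $G$ replaces $\mathbf X$ by i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf Q)$ columns and keeps the noises. Under $G$, $s\sim\mathcal{CN}(0,1)$ and $\boldsymbol\xi\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$ are independent. Reference densities are written $p_G$, while $\mathbb E$ refers to the actual law.

For an observation $A$ and a random variable $F$, put $D(A|F)=\mathbb E\,\mathrm{KL}(P_{A|F}\|G_A)$, and write $D(A)$ when $F$ is trivial. The reference law here is *not* conditioned on $F$. All quantities below are finite, because $\mathbf X$ has finite power. We use the following facts.

- **F1)** $D(A|F,F')=D(A|F)+I(A;F'|F)$. If $A$ and $B$ are independent under $G$, then $D(A,B|F)=D(A|F)+D(B|A,F)$.
- **F2)** If $A$ is simulated from $B$, then $D(A|F)\le\rho^2D(B|F)$. Here $\rho\le1$ is the norm of the linear map after $A$ and $B$ are whitened under $G$. This is entropy decay along the Ornstein–Uhlenbeck semigroup [14], followed by data processing.
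- **F3)** If scalar observations $A_1,A_2$ have correlation coefficient $\rho$ under $G$, then $D(A_1)+D(A_2)\le(1+|\rho|)D(A_1,A_2)$. This is the entropy form [16] of Nelson's hypercontractive inequality [15].
- **F4)** $D(O^\perp|F)\le\eta$, by convexity, whenever the noise of $O^\perp$ is independent of $(\mathbf X,F)$.
- **F5)** The function $a\mapsto I(s;s[a]\,|F)$ is concave. Its derivative is the minimum mean square error of $s$ given $(s[a],F)$ [17].

*Step 1: fictitious receivers.* Let $U(\mathbf b,T)=s+T\mathbf b^H\boldsymbol\xi+\text{noise}$, where the noise variance $T-T^2\mathbf b^H\boldsymbol\Sigma\mathbf b$ is positive. Under $G$, $U-s$ has variance $T$. Put $T_0=1/\gamma_b$. By Lemma 1, dividing the channel outputs by $\alpha_j$ gives
$$Y=U(\mathbf b_0,T_0)\ \text{ for Bob},\qquad Y_m=U(\mathbf b_m,1/\gamma_e)\ \text{ for Eve }m .$$
In particular, $U(\mathbf b_m,T)$ exists for all $0<T\le1/\gamma_e$. Define
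$$\mathcal E(U)=I(V;U)-\mathbb E\log\frac{p_G(U|s)}{p_G(U)}=-D(U)-H(U),\qquad H(U):=\mathsf h(U|V)+\mathbb E\log p_G(U|s).$$
For receiver $j$, the expected log-ratio equals $n\log(1+\mathrm{SINR}_j)$ plus the actual mean of $q_j$, summed over time, minus the same mean under $G$. Hence (7), (9) and the power constraint give
$$I(V;Y)-\sum\lambda_mI(V;Y_m)\le nR_{\rm AN}-\eta/K+\mathcal E(Y)-\sum\lambda_m\mathcal E(Y_m). \tag{10}$$

For $T<T'$, couple $U=U(\mathbf b,T)$ and $U'=U(\mathbf b,T')$ by the Brownian bridge rule
$$U=s+\tfrac T{T'}(U'-s)+\mathcal{CN}\big(0,\,T(1-T/T')\big), \tag{11}$$
with fresh noise. Under $G$, $U'-U$ is independent of $(s,U)$. Therefore
$$\frac{p_G(U|s)\,p_G(U')}{p_G(U)\,p_G(U'|s)}=\frac{p_G(U|U',s)}{p_G(U|U')} .$$
Also $\mathbb E\log p_G(U|U',s)=-\mathsf h(U|U',\mathbf X)$, and $-\mathbb E\log p_G(U|U')=\mathsf h(U|U')+D(U,U')-D(U')$. Combining these with $I(V;U')-I(V;U)=I(V;U'|U)-I(V;U|U')$ gives
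$$\mathcal E(U')-\mathcal E(U)=I(V;U'|U)+I(\mathbf X;U|U',V)+[D(U,U')-D(U')]. \tag{12}$$
All three terms are nonnegative. Put
$$U_m=U(\mathbf b_m,8T_0),\qquad\Gamma_m=\mathcal E(Y_m)-\mathcal E(U_m)\ge0 .$$
When $\mathbf b=\mathbf b_m$ and $8T_0\le T<T'\le1/\gamma_e$, each term on the right of (12) is at most $\Gamma_m$.

*Step 2: comparison with Bob.* Let $\theta\in(0,1]$ be a constant, fixed in Step 3, and put $\delta=D(O_\theta\,|\,V,s[9\gamma_b/4])$. We claim that
$$\mathcal E(Y)-\sum\lambda_m\mathcal E(U_m)\le KT_0\delta. \tag{13}$$

Take $W=s[\gamma_b]$ and $Y_+=s[5\gamma_b/4]$ with independent noises. Together they are equivalent to $s[9\gamma_b/4]$. Let $Y_*$ be a version of $s[\gamma_b/4]$ obtained by adding fresh noise to $Y_+$. Let $J(\mathbf c,\tau)$ denote $\mathbf c^H\boldsymbol\xi$ plus noise, with total variance $\tau$ under $G$ and with noise independent of those of $W,Y_+,Y_*$. We use the representations
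$$\begin{aligned}Y&=Y_++J_0,&J_0&=J(T_0\mathbf b_0,\ T_0/5),\\ Y_-&=Y+J_-,&J_-&=J(-T_0\mathbf b_0,\ T_0/3),\\ U_m&=Y+J_m,&J_m&=J(8T_0\mathbf b_m-T_0\mathbf b_0,\ 7T_0),\\ U_m&=Y_*+J_m',&J_m'&=J(8T_0\mathbf b_m,\ 4T_0).\end{aligned}$$
The noises are correlated so that $J_-$ and $J_m$ are each independent of $J_0$ under $G$. Then $Y_-$ is a version of $s[3\gamma_b/4]$. The two versions of $U_m$ have the same joint law with $(V,\mathbf X,W)$.

Each of $(J_0,J_-)$, $(J_0,J_m)$ and $J_m'$ has signal coefficients $O(T_0)$. Its noise covariance is diagonal up to $O(T_0^2)$, and exceeds $(T_0/10)\mathbf I$ for large $P$. So it can be simulated from $O_\theta$ by a map of whitened norm $O(\sqrt{T_0})$. By F2) and F1), with $\epsilon=KT_0\delta$,
$$D(J_0|V,W,Y_+),\quad D(J_-|V,W,Y),\quad D(J_m|V,W,Y),\quad D(J_m'|V,W,Y_*)\ \le\ \epsilon. \tag{14}$$
In particular,
$$D(U_m)\le D(Y,J_m)\le D(Y)+\epsilon. \tag{15}$$

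Let $\iota(a)=I(s;s[a]\,|V)$, $\hat s=\mathbb E[s|V,W]$, and $\mathsf m=\mathbb E\|s-\hat s\|^2=\iota'(\gamma_b)$. For $U=U(\mathbf b,T)$, expanding $\mathbb E\|U-\hat s\|^2$ gives
$$H(U)=I(U;W|V)-\mathcal K(U)+\mathsf m/T+L(\mathbf b), \tag{16}$$
where
$$\mathcal K(U)=\mathbb E\,\mathrm{KL}\big(P_{U|V,W}\,\|\,\mathcal{CN}(\hat s,T\mathbf I)\big),\qquad L(\mathbf b)=2\,\mathrm{Re}\,\mathbb E\langle\mathbf b^H\boldsymbol\xi,\ s-\hat s\rangle .$$
By (14), $I(U_m;W|V)\le I(Y_*,J_m';W|V)\le\iota(\gamma_b/4)+\epsilon$. Hence
$$H(U_m)\le\iota(\gamma_b/4)+\gamma_b\mathsf m/8+L(\mathbf b_m)+\epsilon. \tag{17}$$
For Bob, data processing, the chain rule and (14) give
$$I(Y;W|V)\ge I(Y_-;W|V)-\epsilon=\iota(3\gamma_b/4)+\iota(\gamma_b)-\iota(7\gamma_b/4)-\epsilon,$$
$$\mathcal K(Y)\le\mathcal K(Y_+)+\epsilon=5\gamma_b\mathsf m/4-\iota(9\gamma_b/4)+\iota(\gamma_b)+\epsilon .$$
Since $\iota$ is nondecreasing, (16) yields
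$$H(Y)\ge\iota(3\gamma_b/4)-\gamma_b\mathsf m/4+L(\mathbf b_0)-2\epsilon. \tag{18}$$
Now $L(\mathbf b_0)=\sum\lambda_mL(\mathbf b_m)$, and F5) gives $\iota(3\gamma_b/4)-\iota(\gamma_b/4)\ge\gamma_b\mathsf m/2$. So (17) and (18) imply $\sum\lambda_mH(U_m)-H(Y)\le3\epsilon$. Together with (15), this proves (13).

*Step 3: stability.* If $r=0$, take $\theta=1$. Then $O_\theta=O^\perp$ and $\delta\le\eta$. If $r=1$, we show that for a suitable constant $\theta$,
$$\delta\le K(\Gamma_1+\Gamma_2+\eta). \tag{19}$$

Fix a constant $0<\tau\le\min(1,1/\gamma_e)$, and let $0<d\le\tau/2$ be a small constant. Couple $A=U(\mathbf b_1,d)$ and $A+J=U(\mathbf b_1,2d)$ by (11), and put $\Omega=(A,J)$. Under $G$, $\Omega$ has covariance $\boldsymbol\Lambda=\mathrm{diag}(1+d,d)$. Its noise covariance is $d\,\mathbf I-O(d^2)$.

For $m\in\{1,2\}$, couple $U=U(\mathbf b_m,d^2)$ and $U'=U(\mathbf b_m,\tau)$ by (11), and form
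$$\check{\boldsymbol\xi}=O^\perp+\frac{\mathbf u}{c_m}\Big(\frac{U'-U}{\tau-d^2}-\mathbf b_m^HO^\perp\Big),\qquad\check s=U-d^2\mathbf b_m^H\check{\boldsymbol\xi}.$$
These equal $\boldsymbol\xi$ and $s$ plus noises of variance $O(1)$ and $O(d^2)$, with constants independent of $d$. So $(\check s+d\mathbf b_1^H\check{\boldsymbol\xi},\ d\mathbf b_1^H\check{\boldsymbol\xi})$ has the signal part of $\Omega$ and noise covariance $O(d^2)$. Fix $d$ small enough that adding fresh noise to this pair produces a version of $\Omega$.

Under $G$, the covariances of $\check{\boldsymbol\xi}$ and $\check s$ with $U'$ are $\mathbf u/c_m$ and $1$. The covariance of the simulated $\Omega$ with $U'$ is therefore
$$\boldsymbol\kappa_m=(1+dc_1/c_m,\ \ dc_1/c_m)^T .$$
Put $\ell_m=\boldsymbol\kappa_m^H\boldsymbol\Lambda^{-1}\Omega$. Under $G$, $\Omega$ and $U'$ are independent given $\ell_m$.

Compare the actual law of $(U,U',O^\perp)$ with the law that keeps $P_{U'}$ and draws $(U,O^\perp)$ from its reference conditional law. By (12) and F4), their relative entropy is at most $\Gamma_m+\eta$. Pass both laws through the simulation. Under the second, the conditional law of $\Omega$ given $\ell_m$ is the reference one. Data processing and the chain rule give
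$$D(\Omega)-D(\ell_m)\le\Gamma_m+\eta,\qquad m=1,2. \tag{20}$$

The vectors $\boldsymbol\kappa_1,\boldsymbol\kappa_2$ are bounded, and their determinant $d(c_1/c_2-1)$ stays away from zero by R1) and R3). So the reference correlation $\rho$ of $\ell_1$ and $\ell_2$ has modulus bounded away from one, and $D(\ell_1,\ell_2)=D(\Omega)$. Adding the two inequalities (20) and using F3),
$$(1-|\rho|)\,D(\Omega)\le\Gamma_1+\Gamma_2+2\eta. \tag{21}$$

It remains to condition on $V$ and $s[9\gamma_b/4]$. By F1) and the first term of (12) on $[d,2d]$,
$$D(J|V,A)\le D(\Omega)+\Gamma_1 .$$
Given $A$, (11) shows that $U_1$ is equivalent to $s[a]$ with $a=\gamma_b/8-1/d$, and $a\ge\gamma_b/16$ for large $P$. The second term of (12) on $[8T_0,d]$ gives $I(s;s[a]\,|V,A)\le\Gamma_1$. By concavity, $I(s;s[9\gamma_b/4]\,|V,A)\le36\Gamma_1$. So F1) gives
$$D(J\,|\,V,s[9\gamma_b/4])\le D(\Omega)+37\Gamma_1 .$$

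Finally, $O^\perp+(\mathbf u/c_1)(J/d-\mathbf b_1^HO^\perp)$ equals $\boldsymbol\xi$ plus noise of bounded covariance. Thus, for a small constant $\theta$, $O_\theta$ can be simulated from $(J,O^\perp)$. By F1), F2) and F4), $\delta\le D(\Omega)+37\Gamma_1+\eta$. With (21), this proves (19).

*Step 4: conclusion.* For $r=1$, (10), (13) and (19) bound the left side of (6) by
$$nR_{\rm AN}-\eta/K-\sum\lambda_m\Gamma_m+KT_0(\Gamma_1+\Gamma_2+\eta).$$
Since $T_0\to0$ while $\lambda_1,\lambda_2$ stay away from zero, this is at most $nR_{\rm AN}$ for large $P$. For $r=0$ the last term is $KT_0\eta$, and the conclusion is the same. ∎

### D. Proof of Proposition 2

*Step 1: polynomial perturbations.* Write $\boldsymbol\Sigma=\mathbf F\mathbf F^H$ with $\mathbf F$ of full column rank, and $\mathbf x=\mathbf ws+\mathbf F\mathbf z$ with $(s,\mathbf z)$ standard Gaussian. After scaling,
$$y_j=\rho_js+\sigma_j\zeta_j,\qquad \rho_j^2=\frac{\mathrm{SINR}_j}{1+\mathrm{SINR}_j},\qquad\sigma_j^2=1-\rho_j^2,$$
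where $\zeta_j$ is standard Gaussian and independent of $s$. Moreover $\mathbb E[\mathbf z|s,y_j]=\mathbf u_j\zeta_j$, where $\mathbf u_j$ is $\mathbf F^H\mathbf g_j$ times a nonzero scalar.

The vectors $\mathbf u_1,\dots,\mathbf u_M$ are pairwise independent, so at most one of them is a multiple of $\mathbf u_0$. Label the Eves so that none with $m\ge2$ is. Let $\rho=\max_{m\ge1}\rho_m$ and $\sigma^2=1-\rho^2$. By Lemma 1, $0<\rho<\rho_0<1$.

Consider
$$\phi(s,\mathbf z)=\sum_{i=0}^ks^{k-i}\phi_i(\mathbf z),$$
where $\phi_i$ is a holomorphic homogeneous polynomial of degree $i$. Multiply the density of $(s,\mathbf z)$ by $1+\varepsilon\psi$, where $\psi=\mathrm{Re}\,\phi\cdot\mathbf 1\{\|(s,\mathbf z)\|\le L\}$ and $\varepsilon$ is small. Averaging over a common phase rotation shows that the total mass and all Hermitian second moments are unchanged. In particular, the power is unchanged.

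The change in $I(s;y_j)$ is therefore the relative entropy of $(s,y_j)$ from its unperturbed law, minus those of $s$ and of $y_j$. For each such variable $A$, this relative entropy is
$$\tfrac12\varepsilon^2\,\mathbb E(\mathbb E[\psi|A])^2+O(\varepsilon^3),$$
with expectations under the Gaussian law.

A Gaussian conditional expectation of a holomorphic polynomial is its value at the conditional mean. The monomials $s^{k-i}\zeta_j^i$ are orthogonal, with squared norms $k!/\binom ki$. Hence the change in $I(s;y_j)$ is $\frac14k!\,\varepsilon^2(\Delta_j+o(1))+O(\varepsilon^3)$, where $o(1)\to0$ as $L\to\infty$ and
$$\Delta_j=\sum_{i\ge1}\frac{|\phi_i(\mathbf u_j)|^2}{\binom ki}-\Big|\sum_{i\ge0}\phi_i(\mathbf u_j)\rho_j^{k-i}\sigma_j^i\Big|^2. \tag{22}$$

*Step 2: choice of polynomial.* Fix $0<\theta\le1/2$. Take $\phi_0=a:=\theta\rho^k/\rho_0^{2k}$, and $\phi_i=0$ for $1\le i<M$. For $i\ge M$, choose $\phi_i$ with
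$$\phi_i(\mathbf u_0)=\phi_i(\mathbf u_1)=0,\qquad\phi_i(\mathbf u_m)=\tbinom ki\rho^{k-i}\sigma^i\quad(m\ge2).$$
This is possible because, for each $m\ge2$, some product of $i$ linear forms vanishes at the other $M$ vectors but not at $\mathbf u_m$.

Put $\pi_k=\sum_{i\ge M}\binom ki\rho^{2(k-i)}\sigma^{2i}$ and $\chi=(\rho/\rho_0)^{2k}$. Since $\rho_0<1$,
$$1-\pi_k=O(k^M\rho^{2k})=o(\chi)\qquad(k\to\infty).$$
By (22), $\Delta_0=-\theta^2\chi$ and $\Delta_1\le0$. For $m\ge2$ with $\rho_m=\rho$, we have $\Delta_m=\pi_k-(\pi_k+a\rho^k)^2$. So for large $k$,
$$\Delta_0-\Delta_1\ge-\theta^2\chi,\qquad\Delta_0-\Delta_m\ge(2\pi_k\theta-\theta^2)\chi-(1-\pi_k)\ge\theta\chi .$$

Fix such a $k$, then a large $L$, and put $\omega=k!\chi\varepsilon^2/4$. For all small $\omega$, the rates $R_m=I(s;y_0)-I(s;y_m)$ satisfy
$$R_1\ge R_{\rm AN}-2\theta^2\omega,\qquad R_m\ge R_{\rm AN}+\theta\omega/2\quad(m\ge2). \tag{23}$$
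Eves with $\rho_m<\rho$ satisfy (23) by continuity.

*Step 3: restoring the rate against Eve 1.* Let $\mathbf G=[\mathbf w,\mathbf F]$ and $\mathbf A_j=\mathbf I+P\,\mathbf G^H\mathbf g_j\mathbf g_j^H\mathbf G$. The top left entry of $\mathbf A_j^{-1}$ is $(1+\mathrm{SINR}_j)^{-1}$. Since inversion reverses the matrix order,
$$e^{R_{\rm AN}}\le\frac{[\mathbf A_1^{-1}]_{11}}{[\mathbf A_0^{-1}]_{11}}\le\max_{\|\mathbf v\|=1}\frac{\mathbf v^H\mathbf A_0\mathbf v}{\mathbf v^H\mathbf A_1\mathbf v}.$$
So some beam $\mathbf G\mathbf v$, without AN, has rate at least $R_{\rm AN}>0$ against Eve 1. Its power is at most $\lambda_{\max}(\mathbf Q)$, which is below one because $\mathrm{rank}\,\mathbf Q\ge2$. Scaled to unit power, it has rate $R_{\rm AN}+\kappa$ against Eve 1, with $\kappa>0$. Its rate against every other Eve is at least $R_{\rm AN}-K$, for some finite $K$. Neither $\kappa$ nor $K$ depends on $\theta$.

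Use this beam for a fraction $p=\theta^{3/2}\omega$ of the time, and the perturbed input otherwise. By (23), the averaged rates exceed $R_{\rm AN}$ by at least
$$(\kappa\theta^{3/2}-2\theta^2)\,\omega\ \text{ for Eve 1},\qquad\big((1-p)\theta/2-K\theta^{3/2}\big)\,\omega\ \text{ for the others}.$$
Choose $\theta$ small, and then $\omega$ small with $p$ rational. Both quantities are positive, and (2) gives $C>R_{\rm AN}$. ∎

### E. Proof of Proposition 3

*Part 1:* By Lemma 1, $\mathrm{rank}\,\boldsymbol\Sigma\le N_t-1=1$. If two Eve vectors are independent, apply Lemma 2 and Proposition 1. Otherwise only the strongest Eve matters, and the claim follows from [4].

*Part 2:* By Lemma 1 we may assume $\gamma_e>0$. Consider the power minimization SDP [1, (15)] at the SINR values of an optimal design. It has $M+1$ linear constraints, so by [13, Lemma 3.1] it has a solution $(\mathbf W,\boldsymbol\Sigma)$ with
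$$\mathrm{rank}^2\,\mathbf W+\mathrm{rank}^2\,\boldsymbol\Sigma\le M+1 .$$
Every solution has $\mathrm{rank}\,\mathbf W=1$ [1, Prop. 1]. This gives an optimal design with $\mathrm{rank}^2\,\boldsymbol\Sigma\le3$, and Theorem 1 applies.

*Part 3:* First let $N_t=3$ and $M=4$. Take $\mathbf h=(1,0,0)^T$ and $\mathbf g_m=(1,\mathbf a_m^T)^T$, where the $\mathbf a_m^T$ are
$$(1,0),\qquad(0,1),\qquad(1,1)/\sqrt2,\qquad(1,\mathrm i)/\sqrt2 .$$
Put $\mathbf d_m=\mathbf h-\mathbf g_m/2$ and $\boldsymbol\Phi=\sum\mathbf d_m\mathbf d_m^H\succ\mathbf 0$. Then $4f(\mathbf Q)\le\mathrm{Tr}(\boldsymbol\Phi\mathbf Q)$, with equality at $\mathbf Q=\mathbf I$.

Equality forces $\mathbf g_m^H\mathbf Q\mathbf d_m=0$ for all $m$, and equal values of $\mathbf d_m^H\mathbf Q\mathbf d_m$. Write $\mathbf Q=\begin{bmatrix}p&\mathbf y^H\\ \mathbf y&\mathbf E\end{bmatrix}$. These conditions give $\mathbf a_m^H\mathbf E\mathbf a_m=p$, and they make $\mathbf y^H\mathbf a_m$ independent of $m$. The $\mathbf g_m$ span $\mathbb C^3$, and the $\mathbf a_m\mathbf a_m^H$ span the $2\times2$ Hermitian matrices. Hence $\mathbf y=\mathbf 0$ and $\mathbf Q=p\mathbf I$.

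After multiplying all channel vectors by $\boldsymbol\Phi^{-1/2}$, the problem defining $f^\star$ therefore has a unique maximizer, of rank three. For larger $N_t$ or $M$, pad the vectors with zeros and repeat Eves.

The function $f$ is jointly upper semicontinuous in $\mathbf Q$ and the channel. The value $f^\star$ is lower semicontinuous in the channel, being a supremum of continuous functions over $\mathbf Q\succ\mathbf 0$. So limits of maximizers are maximizers, and on a neighborhood of this channel every maximizer has rank at least three.

By (5), every limit of optimal covariances $\mathbf Q$ as $P\to\infty$ is a maximizer of $f$. On this neighborhood, optimal designs thus have $\mathrm{rank}\,\boldsymbol\Sigma\ge2$ for all large $P$, and Theorem 1 applies. ∎
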